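\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{fact}[thm]{Fact}

\newcommand{\sys}[1]{\mathsf{#1}_n\mathbf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\LD}{\mathcal{L}_{\mathbf D}}
\newcommand{\Lloc}{\mathcal{L}_{\mathbf D}^{\mathrm{loc}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\hD}{\hat{\mathbf{D}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Tp}{\mathrm{Tp}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\life}{\operatorname{life}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\fP}{\mathfrak{P}}

\title{\bfseries Deciding and Restoring Uniform Interpolation\\ in Distributed Knowledge Modal Logics}
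\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform interpolant of a formula is its strongest consequence that avoids a given set of atoms. We determine when such a consequence exists in the distributed knowledge logics $\sys{K45}$, $\sys{KD45}$ and $\sys{S5}$, and in their non-Euclidean counterparts $\sys{K4}$, $\sys{KD4}$ and $\sys{S4}$. Contrary to a recent claim, it need not exist when there are $n\geq3$ agents. We prove that, for every $n$, one can decide in doubly exponential time whether a given formula has a uniform interpolant, and construct one, with shared subformulas, if it does. The same holds for results of forgetting, a semantic notion that is strictly stronger in $\mathsf{S5}_3\mathbf D$. For $n\geq 3$, both existence problems are \TwoExp-complete, already for formulas of modal depth two and one forgotten atom. The modal depth that an interpolant needs is then doubly exponential in the size of the formula in the worst case. Finally, for each of the six logics we identify the least extension that is closed under the Boolean and modal operators and has uniform interpolation. It is the fragment of the $\mu$-calculus in which the modalities of each recursion have an agent in common.
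\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{uniform interpolant} of a formula $\phi$ for a set $F$ of atoms is a formula that avoids $F$ and has the same $F$-free consequences as $\phi$. It is what one publishes when the facts in $F$ must be hidden, and what one keeps when they become obsolete. A logic in which such a formula always exists has the uniform interpolation property. In any other logic, two questions take its place. Can we recognize the formulas that have a uniform interpolant, and compute it? What must be added to the language so that every formula has one? This paper answers both questions for the transitive logics of \emph{distributed knowledge}.

Uniform interpolation holds in intuitionistic propositional logic \cite{Pitts}, in the modal logic $\mathsf K$ \cite{Ghilardi,Visser} and in the $\mu$-calculus \cite{DH}. It fails in $\mathsf{S4}$ and $\mathsf{K4}$ \cite{GZ,Bilkova}. The existence of a uniform interpolant for a given input was shown decidable for single-agent $\mathsf{K4}$ by D'Agostino and Lenzi \cite{DL}, and \TwoExp-complete for $\mathcal{ALC}$ ontologies by Lutz and Wolter \cite{LW}. Decidability of the logic is no guarantee here. The problem is undecidable for one-variable first-order $\mathsf{S5}$, for two-variable logic \cite{KWZ}, and even for modal logic with nominals \cite{JKW}. Least extensions with interpolation have been determined for several fragments of linear temporal logic \cite{GtC}.

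A group $B$ has distributed knowledge of $\phi$, written $\D_B\phi$, if $\phi$ holds in all worlds that every member of $B$ considers possible \cite{HM,FHMV}. The matching notion of bisimulation is due to Roelofsen \cite{Roelofsen}. Without these operators, the standard multi-agent logics up to $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$ treated by Fang, Liu and van Ditmarsch \cite{FLvD} have uniform interpolation. With them, Su \cite{Su} proved uniform interpolation over $\mathsf K$, $\mathsf{KD}$ and $\mathsf{KT}$. The systems over $\mathsf{K45}$, $\mathsf{KD45}$ and $\mathsf{S5}$ have Craig interpolation; see Murai, Liu and Sano \cite{MLS}.

The closest work, and our starting point, is by Wang and Fang \cite{WF}. They compute uniform interpolants in $\sys K$, $\sys D$ and $\sys T$ by deleting literals from canonical formulas. They discovered that with three agents this fails in $\sys{K45}$, $\sys{KD45}$ and $\sys{S5}$, and proposed to exclude the offending models by passing to deeper formulas. They state that depth $2k+1$ always suffices for an input of depth $k+1$, and ask for the optimal depth and for better algorithms. That statement is incorrect for $n\geq 3$: sometimes no depth suffices (Proposition~\ref{prop:fail}). The idea of increasing the depth is nevertheless the right one. We show how to decide whether the process ever stops, and how deep one must go when it does.

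Our results hold for the six systems $\sys{K4}$, $\sys{KD4}$, $\sys{S4}$, $\sys{K45}$, $\sys{KD45}$ and $\sys{S5}$. The size $|\phi|$ of a formula is its number of distinct subformulas.
\begin{itemize}
\item For every $n$, we decide in time $2^{2^{O(|\phi|+n)}}$ whether $\phi$ has a uniform interpolant, and whether it has a result of forgetting. In the positive case we construct one within the same bound (Theorem~\ref{thm:upper}). These are different problems: in $\sys{S5}$ with $n\geq3$, a formula can have the former without the latter (Proposition~\ref{prop:differ}).
\item For every $n\geq3$, both problems are \TwoExp-complete, even for modal depth two and one forgotten atom. Moreover, there are formulas of depth two and size $O(\ell)$ that have uniform interpolants, but only of depth at least $2^{2^\ell}$ (Theorem~\ref{thm:lower}). Together with the upper bound, this answers the questions of \cite{WF} on depth and algorithms for $n\geq3$, in the worst case.
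\item For every $n$, we identify the least extension with uniform interpolation among the languages closed under the Boolean and modal operators. It adds the fixpoints whose recursion stays within the information of one agent (Theorem~\ref{thm:least}). For the Euclidean systems with $n\leq 2$ it adds no expressive power, which confirms the uniform interpolation theorem of \cite{WF} in that case (Corollary~\ref{cor:two}).
\end{itemize}

We reduce existence to a boundedness question about type elimination. Boundedness of fixpoints is known to be decidable on trees and for guarded logics \cite{BOW,BCCV}. Those results ask whether a whole fixpoint is reached at a fixed finite stage. For uniform interpolants we must bound the \emph{finite} stages at which certain types are eliminated, while elimination at infinite stages is harmless. In addition, in a Euclidean model one modal step can travel arbitrarily far up and down a tree. The key to the tight bound is Lemma~\ref{lem:down}, which shows that only downward steps need to be counted. We combine it with two ideas of Boja\'nczyk: excluding infinite backward walks \cite{Boj02}, and deciding limitedness by a game \cite{Boj15}.

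Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:types} characterizes both existence problems by ranks and gives two examples. Section~\ref{sec:upper} presents the decision procedure, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:least} the least extension. Section~\ref{sec:concl} concludes. Three proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\Ag=\{1,\dots,n\}$ be the set of agents. A \emph{group} is a nonempty subset of $\Ag$, and $B,C$ range over groups. The language $\LD$ is given by
\[\phi::=\top\mid p\mid\neg\phi\mid\phi\land\phi\mid\D_B\phi,\]
where $p$ ranges over a countably infinite set of atoms. We write $\K_i$ for $\D_{\{i\}}$, $\D_{ij}$ for $\D_{\{i,j\}}$, and $\hD_B$, $\hat\K_i$ for the duals.

A model $M=(S,R,V)$ has a relation $R_i$ for each agent and a set $V(w)$ of atoms for each world. Put $R_B=\bigcap_{i\in B}R_i$. Then $\D_B\phi$ holds at $w$ if $\phi$ holds throughout $R_B(w)$. Throughout, $\sL$ is one of our six systems. In an \emph{$\sL$-model} each $R_i$ is transitive. It is also serial for $\mathsf{KD4}$ and $\mathsf{KD45}$, reflexive for $\mathsf{S4}$ and $\mathsf{S5}$, and Euclidean for $\mathsf{K45}$, $\mathsf{KD45}$ and $\mathsf{S5}$. We call $\sL$ \emph{serial}, \emph{reflexive} or \emph{Euclidean} in these respective cases. All these properties except seriality pass to the relations $R_B$. We write $\phi\vDash\psi$ for consequence over pointed $\sL$-models.

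Let $F$ be a finite set of atoms. A \emph{collective $F$-bisimulation} is a relation between two models that preserves all atoms outside $F$ and satisfies the usual forth and back conditions for every $R_B$. Pointed models linked by one are \emph{$F$-bisimilar}, and they satisfy the same $F$-free formulas. We write $M,s\vDash\exists F\phi$ if $(M,s)$ is $F$-bisimilar to a pointed $\sL$-model of $\phi$.

\begin{defn}[Uniform Interpolants and Forgetting]
Let $P$ be the set of atoms of $\phi$ outside $F$, and let $\psi$ be a formula over $P$.
\begin{itemize}
\item $\psi$ is a \emph{uniform interpolant} of $\phi$ for $F$ if $\phi\vDash\chi\Leftrightarrow\psi\vDash\chi$ for all $F$-free $\chi$.
\item $\psi$ is a \emph{result of forgetting} $F$ in $\phi$ if it holds in exactly the pointed $\sL$-models of $\exists F\phi$.
\end{itemize}
\end{defn}

These are the notions of \cite{WF}, for sets of atoms and with $\bot$ allowed. Uniform interpolants are unique up to equivalence. By invariance, every result of forgetting is a uniform interpolant.

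We shall build models from trees, which grow downwards. We write $x<y$ if $x$ is a proper ancestor of $y$. A \emph{group tree} $T$ is a tree with a valuation and with a group $g(x)$ at each node $x$ other than the root. We regard $g(x)$ as the label of the edge into $x$, and put $g(x)=\varnothing$ at the root. For $x<y$, let
\[g(x,y)=\bigcap\{g(z)\mid x<z\leq y\}.\]
If $\sL$ is Euclidean, let $\tp_B(x)$ be the highest $u\leq x$ such that $u=x$ or $B\subseteq g(u,x)$. Otherwise let $\tp_B(x)=x$. The model $M_T$ has the nodes of $T$ as worlds. Its relations $R_i$ are defined by the case $B=\{i\}$ of
\begin{equation}\label{eq:tree}
y\in R_B(x)\iff \bigl(u<y\text{ and }B\subseteq g(u,y)\bigr)\text{ or }\bigl(u=y\text{ and $\sL$ is reflexive}\bigr),\quad u=\tp_B(x).
\end{equation}

\begin{lem}[Tree Models]\label{lem:tree}
Let $T$ be a group tree.
\begin{enumerate}
\item Equivalence \eqref{eq:tree} holds for all groups. The model $M_T$ has the frame properties of $\sL$, except possibly seriality. It is serial if every node has a child labelled $\{i\}$ for each $i$.
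\item Let $(S_B)_B$ be transitive relations on some set, reflexive if $\sL$ is and Euclidean if $\sL$ is, with $S_B\subseteq S_C$ for $C\subseteq B$. Suppose a map $h$ satisfies $h(x)\,S_{g(y)}\,h(y)$ whenever $y$ is a child of $x$. Then $y\in R_B(x)$ implies $h(x)\,S_B\,h(y)$.
\end{enumerate}
\end{lem}
\begin{proof}
Item 1 is immediate if $\sL$ is not Euclidean. If it is, the right side of \eqref{eq:tree} says that every label on the undirected path between $x$ and $y$ contains $B$, and, unless $\sL$ is reflexive, that $B\subseteq g(y)$. This holds for $B$ iff it holds for each of its singletons. Also, $y\in R_B(x)$ implies $\tp_B(y)=\tp_B(x)$ and hence $R_B(y)=R_B(x)$. This gives transitivity and Euclideanness. The claims on reflexivity and seriality are clear.

For item 2, let $u=\tp_B(x)$. Then $h(u)\,S_B\,h(y)$ by transitivity, or by reflexivity if $u=y$. If $u\neq x$, then $\sL$ is Euclidean and $h(u)\,S_B\,h(x)$, so $h(x)\,S_B\,h(y)$.
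\end{proof}

\section{Uniform Interpolation and Type Elimination}\label{sec:types}

\subsection{Ranks and approximants}

Fix $\phi$ and $F$, and let $P$ be the set of atoms of $\phi$ outside $F$. A \emph{type} is a set $t$ of subformulas of $\phi$ that respects the Boolean connectives. If $\sL$ is reflexive, we also require that $\D_B\psi\in t$ implies $\psi\in t$. Let $\Tp$ be the set of types. We assume that some type contains $\phi$, since otherwise $\bot$ is a result of forgetting. A \emph{demand} of $t$ is a pair $(B,\psi)$ such that $\D_B\psi$ is a subformula of $\phi$ outside $t$.

Write $t\to_Bt'$ if, for every subformula $\D_C\psi$ of $\phi$ with $C\subseteq B$,
\begin{itemize}
\item $\D_C\psi\in t$ implies $\psi\in t'$ and $\D_C\psi\in t'$;
\item if $\sL$ is Euclidean, $\D_C\psi\in t'$ implies $\D_C\psi\in t$.
\end{itemize}
The relations $\to_B$ satisfy the assumptions on $S_B$ in Lemma~\ref{lem:tree}(2). In an $\sL$-model, the types of $R_B$-related worlds are related by $\to_B$.

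Let $M=(S,R,V)$ be an $\sL$-model. For $Z\subseteq S\times\Tp$, let $G(Z)$ consist of the pairs $(w,t)$ such that
\begin{itemize}
\item[(Z1)] $V(w)\cap P=t\cap P$;
\item[(Z2)] for all $B$ and $v\in R_B(w)$, there is $t'$ with $t\to_Bt'$ and $(v,t')\in Z$;
\item[(Z3)] for each demand $(B,\psi)$ of $t$, there is $(v,t')\in Z$ with $v\in R_B(w)$, $t\to_Bt'$ and $\psi\notin t'$.
\end{itemize}
Let $Z_0=S\times\Tp$ and $Z_{\alpha+1}=G(Z_\alpha)$, with intersections at limit ordinals. This sequence decreases to the greatest fixpoint of $G$. The \emph{rank} $\rk(w,t)$ is the largest $\alpha$ with $(w,t)\in Z_\alpha$, or $\infty$ if the pair is in the fixpoint. Here $\infty$ exceeds all ordinals. Put
\[\rk(M,s)=\max\{\rk(s,t)\mid\phi\in t\}.\]

The finite stages are definable. Let $\theta_0^t=\top$, and let $\theta^t_{k+1}$ be
\[\bigwedge_{q\in P\cap t}q\land\bigwedge_{q\in P\setminus t}\neg q\land\bigwedge_B\D_B\bigvee_{t\to_Bt'}\theta_k^{t'}\land\bigwedge_{(B,\psi)\text{ demand of }t}\hD_B\bigvee_{t\to_Bt',\ \psi\notin t'}\theta^{t'}_k.\]
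The \emph{approximant} $\theta_k=\bigvee_{\phi\in t}\theta_k^t$ holds at $(M,s)$ iff $\rk(M,s)\geq k$. It has depth at most $k$ and size $(k+1)\cdot2^{O(|\phi|+n)}$.

\begin{lem}\label{lem:rank}
$M,s\vDash\exists F\phi$ iff $\rk(M,s)=\infty$. If $M$ is $\omega$-saturated, in particular if it is finite, this is also equivalent to $M,s\vDash\theta_k$ for all $k$.
\end{lem}
\begin{proof}
Suppose $\rho$ is a collective $F$-bisimulation between $(M,s)$ and an $\sL$-model of $\phi$. Let $Z$ consist of the pairs $(w,t)$ such that $t$ is the type of a world linked to $w$ by $\rho$. Then $Z\subseteq G(Z)$, so $\rk(M,s)=\infty$.

Conversely, let $(s,t_0)$ have rank $\infty$, with $\phi\in t_0$. Let $T$ be the tree of sequences
\[(w_0,t_0)\,B_1\,(w_1,t_1)\cdots B_j\,(w_j,t_j)\]
of pairs of rank $\infty$ with $w_0=s$, $w_i\in R_{B_i}(w_{i-1})$ and $t_{i-1}\to_{B_i}t_i$. Label this node by $B_j$. Evaluate the atoms of $\phi$ by $t_j$ and all other atoms by $w_j$. Lemma~\ref{lem:tree}(2) applies to the projections to $w_j$ and to $t_j$. By (Z2), each $v\in R_B(w_j)$ is the projection of a child labelled $B$. Hence $M_T$ is an $\sL$-model, and by (Z1) the first projection is a collective $F$-bisimulation. By induction, a subformula of $\phi$ holds at a node iff it belongs to $t_j$. For $\D_B\psi$, use the second projection if $\D_B\psi\in t_j$, and (Z3) otherwise. So $\phi$ holds at the root.

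Finally, let $M$ be $\omega$-saturated and $(w,t)\in Z_\omega$. Since $\Tp$ is finite, each instance of (Z2) or (Z3) is met by a single $t'$ for all $Z_k$ with $k<\omega$. In (Z3), saturation then gives one $v\in R_B(w)$ satisfying all $\theta_k^{t'}$. Thus $Z_\omega\subseteq G(Z_\omega)$, and every infinite rank is $\infty$.
\end{proof}

\begin{prop}[Rank Criterion]\label{prop:crit}
\leavevmode
\begin{enumerate}
\item $\phi$ has a uniform interpolant for $F$ iff there is $k<\omega$ such that no pointed $\sL$-model satisfies $k\leq\rk(M,s)<\omega$.
\item $\phi$ has a result of forgetting $F$ iff there is $k<\omega$ such that no pointed $\sL$-model satisfies $k\leq\rk(M,s)<\infty$.
\end{enumerate}
In each case, $\theta_k$ is such a formula for any such $k$. On finite $\sL$-models, a uniform interpolant holds exactly where $\exists F\phi$ does.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:rank}, $\phi$ entails every $\theta_m$. Let $\chi$ be an $F$-free consequence of $\phi$. The $\sL$-models form an elementary class. So if $\{\theta_m\mid m<\omega\}\cup\{\neg\chi\}$ were satisfiable, it would have an $\omega$-saturated $\sL$-model. That model would satisfy $\exists F\phi$ and $\neg\chi$, which is impossible. By compactness, some $\theta_m$ entails $\chi$.

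The condition in item 1 says that $\theta_k\vDash\theta_m$ for all $m$, so it makes $\theta_k$ a uniform interpolant. Conversely, a uniform interpolant follows from some $\theta_k$ and entails every $\theta_m$. By Lemma~\ref{lem:rank} and invariance, this also gives the claim about finite models.

The condition in item 2 says that $\theta_k$ defines rank $\infty$, that is, $\exists F\phi$. Conversely, a result of forgetting follows from some $\theta_k$, and then rank at least $k$ implies rank $\infty$.
\end{proof}

\subsection{Uniform interpolants may not exist}\label{sub:examples}

In this subsection $n\geq3$. Given a forest with a valuation, its \emph{forest model} has the nodes as worlds and the following equivalence relations:
\begin{itemize}
\item $R_1$ relates all worlds;
\item an $R_2$-class is a node of even depth together with its children;
\item an $R_3$-class is a node of odd depth together with its children, or a single root;
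\item $R_i$ is the identity for $i>3$.
\end{itemize}
This is an $\sL$-model for each of the six systems.

\begin{lem}\label{lem:forest}
Suppose two trees of the forest are isomorphic, with their valuations, down to depth $d$. Then corresponding nodes of depth $j\leq d$ satisfy the same formulas of modal depth at most $d-j$.
\end{lem}
\begin{proof}
Use induction on the formula. Corresponding nodes have the same $R_1$-successors. For $B\neq\{1\}$ and $j<d$, their $R_B$-successors have depth at most $j+1$ and correspond under the isomorphism.
\end{proof}

For an atom $e$, put
\[\Diamond\psi=\bigl(e\land\hD_{12}(\neg e\land\psi)\bigr)\lor\bigl(\neg e\land\hD_{13}(e\land\psi)\bigr).\]
In a forest model where $e$ marks the even depths, $\Diamond$ means ``at some child'', while $\K_1$ is a universal modality. We can therefore import a standard counterexample for ontologies \cite[Example 3(iii)]{LW}.

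\begin{prop}\label{prop:fail}
For $n\geq3$, the formula $\phi_1=\Diamond p\land\K_1(p\to\Diamond p)$ has no uniform interpolant for $\{p\}$ in any of the six systems.
\end{prop}
\begin{proof}
By transitivity, $\phi_1\vDash\Diamond^k\top$ for all $k$. Suppose $\psi$ is a uniform interpolant of depth $d$. Take a forest consisting of an infinite chain and a chain that ends at depth $d$, with $e$ at the even depths. If we make $p$ true exactly on the infinite chain, its root satisfies $\phi_1$. So this root satisfies $\psi$, whatever the value of $p$. By Lemma~\ref{lem:forest}, the other root satisfies $\psi$ too. But it falsifies $\Diamond^{d+1}\top$.
\end{proof}

\noindent\textbf{Remark.} This contradicts the theorems of \cite[Section 5]{WF} for $n\geq3$. Step 2-1 of the Construction Lemma there is applied only to the worlds created in Step 1. A world added in Step 2-1 as a $\{1,2\}$-successor is not given the $\{1,3\}$-successors it needs, although the proof of the Back condition assumes them. In forest models, common knowledge coincides with $\K_1$, so Proposition~\ref{prop:fail} persists if interpolants may use common knowledge. Hence, for $n\geq3$, uniform interpolation also fails in the three Euclidean systems with propositional common knowledge, two of which are left open in \cite[Section 6]{WF}.

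\medskip
Let $\Diamond^-$ be obtained from $\Diamond$ by exchanging the agents 2 and 3. In $\sys{S5}$-models, it is the converse of $\Diamond$.

\begin{prop}\label{prop:differ}
In $\sys{S5}$ with $n\geq3$, the formula $\phi_2=\K_1\Diamond\top\land\hat\K_1p\land\K_1(p\to\Diamond^-p)$ has a uniform interpolant for $\{p\}$, but no result of forgetting $\{p\}$.
\end{prop}
\begin{proof}
Let $(M,s)$ be an $\omega$-saturated model of $\K_1\Diamond\top$. For each $k$, some world of $R_1(s)$ satisfies $(\Diamond^-)^k\top$. By saturation, the set of worlds in $R_1(s)$ that satisfy all these formulas is nonempty, and each of its members has a $\Diamond^-$-successor in it. Interpreting $p$ by this set makes $\phi_2$ true. So every $p$-free consequence of $\phi_2$ holds in all $\omega$-saturated models of $\K_1\Diamond\top$, and hence in all its models. Thus $\K_1\Diamond\top$ is a uniform interpolant.

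A result of forgetting would be equivalent to it. But $\K_1\Diamond\top$ holds in the forest model of one infinite chain, with $e$ at the even depths. This model has no infinite $\Diamond^-$-path, so it does not satisfy $\exists\{p\}\phi_2$.
\end{proof}

\section{Deciding Uniform Interpolation and Forgetting}\label{sec:upper}

Now $n$ is arbitrary again. By Proposition~\ref{prop:crit}, we must search for models whose rank is large, yet finite or at least not $\infty$. We describe them by trees with two kinds of evidence. A \emph{refutation} bounds the rank from above, and a \emph{strategy} bounds it from below.

\subsection{Certificates}

Let $N=|\Tp|\cdot(|\phi|+1)+n$.

\begin{defn}[Certificates]\label{def:cert}
A \emph{certificate} is a group tree $T$ with at most $N$ children per node and with $V(x)\subseteq P$ for all $x$. If $\sL$ is serial, each node has a child labelled $\{i\}$ for each $i$. The tree carries the following data.

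\emph{Refutation.} Some pairs $(x,t)\in T\times\Tp$ are \emph{refuted}, including all those where $x$ is the root and $\phi\in t$. Each refuted pair has one designated reason:
\begin{itemize}
\item[(R1)] the fact that $V(x)\neq t\cap P$;
\item[(R2)] a child $y$, in which case $(x,t)$ \emph{depends on} all $(y,t')$ with $t\to_{g(y)}t'$;
\item[(R3)] a demand $(B,\psi)$ of $t$, in which case $(x,t)$ \emph{depends on} all $(y,t')$ with $y\in R_B(x)$ in $M_T$, $t\to_Bt'$ and $\psi\notin t'$.
\end{itemize}
A refuted pair must depend only on refuted pairs.

\emph{Strategy.} There is an initial type $t_*$ containing $\phi$. Some pairs $(x,t)$ with $V(x)=t\cap P$ are \emph{active}. For each active $(x,t)$ and each demand $(B,\psi)$ of $t$, there is a designated \emph{witness} $(y,t')$, where $y$ is a child of $x$, $g(y)=B$, $t\to_Bt'$ and $\psi\notin t'$. For all $y$, $t$ and $B$, there is a \emph{reply} $r_y(t,B)$. It is either a type $t'$ with $t\to_Bt'$ or the symbol $\dagger$. Pairs $(y,\dagger)$ are inactive.
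\end{defn}

A pair may be both active and refuted. A \emph{step} leads from an active pair $(x,t)$ to one of its witnesses, or to a pair $(y,r_y(t,B))$ with $x<y$ and $B\subseteq g(x,y)$. Thus steps always go down. Let $\life(x,t)$ be the least number of steps from $(x,t)$ to an inactive pair, or $\infty$ if none can be reached. Let $\life(T)$ be this value for the root and $t_*$.

A certificate is \emph{well-founded} if there is no infinite sequence of pairs in which each depends on the next. It is \emph{doubly well-founded} if, in addition, there is no infinite sequence in which each pair after the first depends on the previous one.

\begin{lem}[From Models to Certificates]\label{lem:tocert}
Let $k<\omega$ and $k\leq\rk(M,s)<\infty$. Then there is a well-founded certificate $T$ with $\life(T)\geq k$. If $\rk(M,s)$ is finite, $T$ can be taken doubly well-founded.
\end{lem}
\begin{proof}
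We build $T$ from the root downwards, together with a map $h$ into $M$. It sends the root to $s$ and satisfies $h(y)\in R_{g(y)}(h(x))$ for each child $y$ of $x$. By Lemma~\ref{lem:tree}(2), $h$ will preserve all $R_B$. Put $V(x)=V(h(x))\cap P$. If $\sL$ is serial, add the $n$ required children at every node.

Declare $(x,t)$ refuted if $\alpha=\rk(h(x),t)$ is at most $\rk(M,s)$. Then one of (Z1)--(Z3) fails for $(h(x),t)$ and $Z_\alpha$. If (Z1) fails, choose (R1). If (Z2) fails for $B$ and $v$, add a child labelled $B$ and mapped to $v$, and choose it in (R2). If (Z3) fails, choose the offending demand in (R3). In each case, dependencies strictly decrease the rank in $M$. So they lead to refuted pairs, and $T$ is well-founded. If $\rk(M,s)$ is finite, it bounds the length of all dependency sequences.

Put $v(x,t)=\min(k,\rk(h(x),t))$, and declare $(x,t)$ active if $v(x,t)\geq1$. For each demand of an active pair, use (Z3) to add a child $y$ and a witness $(y,t')$ with $v(y,t')\geq v(x,t)-1$. Let $r_y(t,B)$ maximize $v(y,t')$ among the types with $t\to_Bt'$, and let it be $\dagger$ if there is no such type. If $x<y$ and $B\subseteq g(x,y)$, then $h(y)\in R_B(h(x))$. So by (Z2), every step leads to a type and decreases $v$ by at most one. Choosing $t_*\ni\phi$ with $\rk(s,t_*)\geq k$ gives $\life(T)\geq k$. At most $N$ children were added at each node.
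\end{proof}

\subsection{From certificates to models}

A strategy answers only for descendants. In a Euclidean model, however, $R_B(x)$ also contains ancestors of $x$ and nodes on other branches. The next lemma closes this gap. The idea is that in $k$ moves only boundedly many ancestors of the current node can serve as turning points. We assign types to these ancestors in advance, on the way down.

Put $\lambda(0)=1$ and $\lambda(k+1)=\lambda(k)+2^{nk}$.

\begin{lem}[The Downward Lemma]\label{lem:down}
If $T$ is a certificate with $\life(T)\geq\lambda(k)$, then $M_T$ has rank at least $k$ at the root.
\end{lem}
\begin{proof}
Let $A_k(x)$ be the set of nodes obtained from $x$ by at most $k$ applications of the maps $\tp_B$. It consists of $x$ and some of its ancestors, and $|A_k(x)|\leq2^{nk}$. We first note that
\begin{equation}\label{eq:tops}
v\leq u\leq y\text{ and }v\in A_k(y)\quad\Longrightarrow\quad v\in A_k(u).
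\end{equation}
Indeed, let $y=v_0,v_1,\dots,v_j=v$ arise by $j\leq k$ applications, and let $l$ be least with $v_l\leq u$. If $l=0$, then $u=y$. Otherwise $v_l\leq u<v_{l-1}$ and $v_l=\tp_B(v_{l-1})$ for some $B$. Then $v_l=\tp_B(u)$, and \eqref{eq:tops} follows.

A \emph{$k$-chain} for $(x,t)$ is a sequence $(x_0,t_0),\dots,(x_r,t_r)=(x,t)$ with $x_0<\dots<x_r$ such that
\begin{itemize}
\item $\life(x_j,t_j)\geq\lambda(k)$ for all $j$;
\item $t_j\to_Bt_{j+1}$ for all $j<r$ and all groups $B\subseteq g(x_j,x_{j+1})$;
\item $A_k(x)\subseteq\{x_0,\dots,x_r\}$.
\end{itemize}
The root with $t_*$ forms a $k$-chain by itself. So it suffices to show that every pair with a $k$-chain belongs to $Z_k$ in $M_T$. This is trivial for $k=0$. Take a $(k+1)$-chain for $(x,t)$, written as above. We check (Z1)--(Z3) with respect to $Z_k$.

\textbf{(Z1)} holds because $(x,t)$ is active.

\textbf{(Z3).} Let $(y,t')$ be the witness for a demand. Then $\life(y,t')\geq\lambda(k+1)-1\geq\lambda(k)$, and $A_k(y)\subseteq\{y\}\cup A_k(x)$ by \eqref{eq:tops}. Appending $(y,t')$ therefore gives a $k$-chain, so $(y,t')\in Z_k$.

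\textbf{(Z2).} Let $y\in R_B(x)$ and $u=\tp_B(x)$. Then $u\leq y$ and $A_k(u)\subseteq A_{k+1}(x)$. In particular, $u=x_j$ for some $j$. Put $y_0=u$, and let $y_1<\dots<y_l$ list the members of $A_k(y)$ strictly below $u$. Thus $l\leq2^{nk}$ and $y_l=y$. Each set $g(y_{i-1},y_i)$ contains $B$, so it is a group. Define
\[t'_0=t_j,\qquad t'_i=r_{y_i}\bigl(t'_{i-1},\,g(y_{i-1},y_i)\bigr).\]
Inductively, $\life(y_i,t'_i)\geq\lambda(k+1)-i\geq\lambda(k)\geq1$. Hence each of these pairs is active and each $t_i'$ is a type. The sequence
\[(x_0,t_0),\dots,(x_j,t_j),(y_1,t'_1),\dots,(y_l,t'_l)\]
is a $k$-chain for $(y,t'_l)$, because the remaining members of $A_k(y)$ lie in $A_k(u)$ by \eqref{eq:tops}. So $(y,t_l')\in Z_k$.

It remains to show $t\to_Bt'_l$. We have $t_j\to_Bt_l'$ by transitivity, or by reflexivity when $l=0$. If $u=x$, we are done. Otherwise $\sL$ is Euclidean and $B\subseteq g(u,x)$. Then $t_j\to_Bt$ along the original chain, and Euclideanness gives $t\to_Bt'_l$.
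\end{proof}

We turn to the refutation. Encode a certificate as a labelled full $N$-ary tree, with a blank label for missing nodes. The label of a node records its position among its siblings, its group, its valuation and its part of the data of Definition~\ref{def:cert}. A certificate is \emph{regular} if its encoding has finitely many subtrees up to isomorphism.

Dependencies can be traced by local moves. The \emph{dependency graph} of $T$ has the \emph{main} vertices $(x,t)$. It also has vertices $(x,\sigma,\uparrow)$ and $(x,\sigma,\downarrow)$ for each triple $\sigma=(t,B,\psi)$ such that $(B,\psi)$ is a demand of $t$. The edges are as follows.
\begin{itemize}
\item A refuted pair with reason (R2) points to the pairs on which it depends. A refuted pair $(x,t)$ with reason $(B,\psi)$ points to $(x,(t,B,\psi),\uparrow)$.
\item If $x\neq\tp_B(x)$, then $(x,\sigma,\uparrow)$ points to $(x',\sigma,\uparrow)$, where $x'$ is the parent of $x$. Otherwise it points to $(y,\sigma,\downarrow)$ for all children $y$ with $B\subseteq g(y)$, and also to $(x,\sigma,\downarrow)$ if $\sL$ is reflexive.
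\item $(x,\sigma,\downarrow)$ points to $(y,\sigma,\downarrow)$ for all children $y$ with $B\subseteq g(y)$, and to all $(x,t')$ with $t\to_Bt'$ and $\psi\notin t'$.
\end{itemize}
Edges leaving main vertices have weight 1, and all others have weight 0. Each edge joins equal or adjacent nodes and is determined by their labels. By \eqref{eq:tree}, one pair depends on another iff a walk of weight 1 leads from the first to the second. So $T$ is well-founded iff no forward infinite walk has infinite weight. It is doubly well-founded iff the same also holds for backward infinite walks.

\begin{lem}[Pumping]\label{lem:pump}
In a regular, doubly well-founded certificate, the finite walks of the dependency graph have bounded weight.
\end{lem}

The proof, which follows an idea from \cite{Boj02}, is in the appendix.

\begin{lem}\label{lem:refute}
If $T$ is a well-founded certificate, the rank of $M_T$ at the root is not $\infty$. If $T$ is regular and doubly well-founded, this rank is finite.
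\end{lem}
\begin{proof}
Suppose a refuted pair depends only on pairs outside $Z_\alpha$. Its reason then violates (Z1), (Z2) or (Z3), so the pair is outside $Z_{\alpha+1}$. By induction, the rank of a refuted pair is at most its ordinal height in the dependency relation. In the second case these heights are finite by Lemma~\ref{lem:pump}.
\end{proof}

\subsection{The decision procedure}

Put $E=2^{|\phi|+n}$. The encoding uses $2^{E^{O(1)}}$ labels, and $N\leq E^{O(1)}$. We use Vardi's theorem \cite{Vardi}: a two-way alternating parity automaton with $m$ states on $N$-ary trees has an equivalent nondeterministic parity tree automaton with $2^{(mN)^{O(1)}}$ states and $m^{O(1)}$ priorities. It can be constructed in time polynomial in $2^{(mN)^{O(1)}}$ and the size of the given automaton.

\begin{lem}\label{lem:aut}
The well-founded certificates, and likewise the doubly well-founded ones, are recognized by a nondeterministic parity tree automaton with $E^{O(1)}$ priorities that is computable in time $2^{E^{O(1)}}$.
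\end{lem}
\begin{proof}
We describe a two-way alternating automaton with $E^{O(1)}$ states. It visits all nodes and checks the conditions of Definition~\ref{def:cert} that concern a node and its children. From each refuted pair, it universally follows the edges of the dependency graph. It rejects on reaching a main vertex that is not refuted, or on using infinitely many edges of weight 1. For double well-foundedness, it also follows the edges backwards from every vertex, and again rejects infinite weight. Now apply Vardi's theorem.
\end{proof}

Since steps go down, $\life(T)$ is a distance along branches. Let $Q$ consist of the types, the symbol $\dagger$ and all pairs $(t,B)$. The \emph{step graph} on $T\times Q$ has these edges for each child $y$ of $x$:
\begin{itemize}
\item an active $(x,t)$ points to each of its witnesses at $y$;
\item if $B\subseteq g(y)$, then $(x,(t,B))$ points to $(y,(t,B))$ and to $(y,r_y(t,B))$, and so does $(x,t)$ if it is active.
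\end{itemize}
An edge into $(y,q)$ has weight 1 if $q\in\Tp\cup\{\dagger\}$, and weight 0 otherwise. The \emph{source} is the root with $t_*$. The \emph{targets} are the inactive pairs $(y,q)$ with $q\in\Tp\cup\{\dagger\}$. Then $\life(T)$ is the least weight of a path from the source to a target. For each fixed $K$, the condition $\life(T)\geq K$ is recognized by a top-down automaton that stores the distances from the source, truncated at $K$.

\begin{lem}[Boundedness]\label{lem:bound}
For either class of certificates in Lemma~\ref{lem:aut}, one can decide in time $2^{E^{O(1)}}$ whether $\life$ is bounded on the class by a natural number. If so, one can compute a bound $K\leq2^{E^{O(1)}}$.
\end{lem}

This is a limitedness problem of the kind studied for cost automata \cite{CL,BOW,BCCV}. The appendix proves the stated bounds directly, by adapting the game of \cite{Boj15} to trees.

\begin{thm}\label{thm:upper}
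Let $\sL$ be any of the six systems, with any number $n$ of agents. Given $\phi\in\LD$ and a set $F$ of its atoms, one can decide in time $2^{2^{O(|\phi|+n)}}$
\begin{enumerate}
\item whether $\phi$ has a uniform interpolant for $F$;
\item whether $\phi$ has a result of forgetting $F$.
\end{enumerate}
In each positive case, one can compute such a formula, with shared subformulas, within the same time. Its size and modal depth are at most $2^{2^{O(|\phi|+n)}}$.
\end{thm}
\begin{proof}
For item 1, apply Lemma~\ref{lem:bound} to the doubly well-founded certificates. Suppose $\life$ is bounded on them by $K$. By Lemma~\ref{lem:tocert}, no model has a finite rank above $K$. So $\theta_{K+1}$ is a uniform interpolant by Proposition~\ref{prop:crit}.

Suppose $\life$ is not bounded. For each $k$, the doubly well-founded certificates with $\life(T)\geq\lambda(k)$ form a nonempty regular tree language. Every such language contains a regular tree (Rabin's theorem, see \cite{Thomas}). By Lemmas~\ref{lem:down} and~\ref{lem:refute}, this tree yields an $\sL$-model of finite rank at least $k$. So there is no uniform interpolant.

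For item 2, use the well-founded certificates. If $\life$ is bounded by $K$, then every rank above $K$ is $\infty$, and $\theta_{K+1}$ is a result of forgetting. Otherwise, Lemmas~\ref{lem:down} and~\ref{lem:refute} give for each $k$ a model with $k\leq\rk(M,s)<\infty$, and there is none.
\end{proof}

\section{Lower Bounds for Three Agents}\label{sec:lower}

In this section $n\geq3$. We show that forgetting a single atom can simulate an automaton with exponentially many states.

\subsection{Simulating automata with one atom}

A \emph{test} $\mathcal N$ is a nondeterministic finite automaton whose alphabet $\Sigma$ contains the letters $\mathsf{fork}$, $\mathsf{left}$, $\mathsf{right}$ and $\mathsf{stop}$. Its state set is $\{0,1\}^m$ and its initial state is $1^m$. Its final states and transitions are given by propositional formulas $\mathit{fin}(u)$ and $\delta_\gamma(u,u')$ for $\gamma\in\Sigma$. Every state has a successor for every letter. The size of the test is $m+|\Sigma|$ plus the sizes of these formulas. A finite $\Sigma$-labelled tree \emph{passes} the test if
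\begin{itemize}
\item every leaf is labelled $\mathsf{stop}$;
\item every $\mathsf{fork}$-node has a $\mathsf{left}$-child and a $\mathsf{right}$-child;
\item no path starting at the root spells an accepted word.
\end{itemize}

For $a\in\{2,3\}$, let $\bar a=5-a$. Choose pairwise exclusive propositional formulas $\langle\gamma,a\rangle$ and $b^a_j$, for $\gamma\in\Sigma$, $a\in\{2,3\}$ and $1\leq j\leq m$. We call them \emph{kinds}. The $l$-th kind can be $q_l\land(\neg q_{l-1}\land\dots\land\neg q_1)$, for atoms $q_l\neq p$. This takes linearly many subformulas in total. Let $\mathit{node}_a=\bigvee_\gamma\langle\gamma,a\rangle$.

A world $w$ of kind $\langle\gamma,a\rangle$ has the \emph{letter} $\gamma$. Its \emph{continuations} are the worlds of $R_{\{1,a\}}(w)$ that satisfy $\mathit{node}_{\bar a}$. It is \emph{defective} if one of the following holds:
\begin{itemize}
\item $\hD_{1c}\,b^c_j$ fails at $w$ for some $c\in\{2,3\}$ and $j\leq m$;
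\item $\gamma\neq\mathsf{stop}$ and $w$ has no continuation;
\item $\gamma=\mathsf{fork}$, and one of $\mathsf{left}$, $\mathsf{right}$ is the letter of no continuation.
\end{itemize}
This is expressed by a $p$-free formula $\mathit{err}_{\gamma,a}$ of depth one. Call $(M,s)$ \emph{faulty} if $s$ falsifies $\mathit{node}_3$, or if some path of continuations starting at $s$ is infinite, ends in a defective world, or spells an accepted word. Faultiness is invariant under collective $\{p\}$-bisimulations.

The worlds of kind $b^a_j$ serve as registers whose content is the value of $p$. Put
\[\mathit{bit}^a_j=\D_{1a}(b^a_j\to p),\qquad \mathit{def}^{\,a}=\bigwedge_j\bigl(\D_{1a}(b^a_j\to p)\lor\D_{1a}(b^a_j\to\neg p)\bigr),\]
and write $\mathit{bit}^a$ for the vector of the $\mathit{bit}^a_j$. Let $\mathit{run}$ be the conjunction, over all $\gamma$ and $a$, of
\[p\land\langle\gamma,a\rangle\ \to\ \mathit{err}_{\gamma,a}\lor\Bigl(\mathit{def}^{\,a}\land\delta_\gamma(\mathit{bit}^{\bar a},\mathit{bit}^a)\land\bigl(\mathit{fin}(\mathit{bit}^a)\lor\hD_{1a}(\mathit{node}_{\bar a}\land p)\bigr)\Bigr).\]
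Finally, let
\[\phi_{\mathcal N}=\mathit{node}_3\to\Bigl(p\land\bigwedge_j\mathit{bit}^2_j\land\mathit{run}\land\K_1\mathit{run}\Bigr).\]
This formula has depth two and size linear in that of $\mathcal N$. It can be written out in polynomial time.

\begin{lem}[Simulation]\label{lem:sim}
A pointed $\sL$-model satisfies $\exists\{p\}\phi_{\mathcal N}$ iff it is faulty.
\end{lem}
\begin{proof}
For the forward direction, it suffices to show that every model $(M,s)$ of $\phi_{\mathcal N}$ is faulty. Suppose it is not. Then $s$ satisfies $\mathit{node}_3$, and $\mathit{run}$ holds throughout $\{s\}\cup R_1(s)$. By transitivity, this set contains every path of continuations from $s$. No world on such a path is defective.

We construct an infinite path $s=w_0,w_1,\dots$ of $p$-worlds, which is a contradiction. The invariant is this: if $w_i$ has kind $\langle\gamma,a\rangle$, then the value of $\mathit{bit}^{\bar a}$ at $w_i$ is a state that $\mathcal N$ can reach on the letters of $w_0,\dots,w_{i-1}$. It holds for $i=0$. By $\mathit{run}$, the value of $\mathit{bit}^a$ at $w_i$ is a $\gamma$-successor of that state. It is not final, so $w_i$ has a continuation $w_{i+1}$ satisfying $p$. By transitivity, $R_{\{1,a\}}(w_{i+1})\subseteq R_{\{1,a\}}(w_i)$. The smaller set contains a $b^a_j$-world for each $j$. By $\mathit{def}^{\,a}$, all $b^a_j$-worlds in the larger set agree on $p$. So $\mathit{bit}^a$ has the same value at $w_i$ and $w_{i+1}$, and the invariant is maintained.

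Conversely, let $(M,s)$ be faulty. If $s$ falsifies $\mathit{node}_3$, it satisfies $\phi_{\mathcal N}$. Otherwise take a path $w_0,w_1,\dots$ witnessing faultiness. Take a run $u_0=1^m,u_1,\dots$ on its letters, and let the run be accepting if the path spells an accepted word. Define $M'$ on the triples $(w,z_2,z_3)$ with $z_2,z_3\in\{0,1\}^m$. Two triples are $R_i$-related if their first components are and, when $i\in\{2,3\}$, they have the same $z_i$. Atoms other than $p$ are inherited from $w$. Then $M'$ is an $\sL$-model, and the projection to $M$ is a collective $\{p\}$-bisimulation.

If $w_i$ has kind $\langle\gamma,a\rangle$, let $w_i'$ be the triple over $w_i$ with $z_{\bar a}=u_i$ and $z_a=u_{i+1}$. Make $p$ true exactly at the worlds $w_i'$ and at the triples of kind $b^c_j$ whose component $z_c$ has $j$-th bit 1. Suppose $w_i$ is not defective. Then at $w_i'$ each $\mathit{bit}^c$ has value $z_c$, and $\mathit{def}^{\,a}$ holds. Moreover, either $u_{i+1}$ is final or $w'_{i+1}$ is a continuation of $w_i'$. So $\mathit{run}$ holds everywhere in $M'$. At $w_0'$ we have $z_2=1^m$, and hence $M',w_0'\vDash\phi_{\mathcal N}$.
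\end{proof}

\begin{lem}\label{lem:height}
If no tree passes $\mathcal N$, then $\top$ is a result of forgetting $\{p\}$ in $\phi_{\mathcal N}$. If a tree of height $h$ passes $\mathcal N$, then every uniform interpolant of $\phi_{\mathcal N}$ for $\{p\}$ has depth at least $h$.
\end{lem}
\begin{proof}
Suppose $(M,s)$ is not faulty. Unfold it from $s$, choosing no continuation at $\mathsf{stop}$, the two required ones at $\mathsf{fork}$, and one at any other letter. The resulting tree is finite by K\"onig's lemma, and it passes. With Lemma~\ref{lem:sim}, this proves the first claim.

For the second, let $h\geq1$ and take two copies of the passing tree. In the second copy, relabel a leaf of depth $h$ by $\mathsf{fork}$. Place each copy below a new root, and let $s,s'$ be the old roots. A node with letter $\gamma$ receives the kind $\langle\gamma,2\rangle$ if its depth is now even, and $\langle\gamma,3\rangle$ otherwise. The new roots have no kind. Give each of these nodes, including the new roots, $m$ further children. Their kinds are $b^2_1,\dots,b^2_m$ if the node has even depth, and $b^3_1,\dots,b^3_m$ otherwise.

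In the resulting forest model, the continuations of a node with a letter are its children with letters. Its registers are found among its children and its siblings. So $s$ is not faulty, while $s'$ is. The model is finite, so by Proposition~\ref{prop:crit} a uniform interpolant distinguishes $s$ from $s'$. The two trees agree down to depth $h$, and $s,s'$ have depth 1. By Lemma~\ref{lem:forest}, no formula of depth below $h$ distinguishes them.
\end{proof}

\subsection{Complexity and modal depth}

The tests we need come from the usual technique of recognizing incorrect computations \cite{MS}. The proof is in the appendix.

\begin{lem}\label{lem:tests}
\leavevmode
\begin{enumerate}
\item For each language in \TwoExp, one can compute in polynomial time, from a word $x$, a test with the following property. If $x$ is in the language, trees of unbounded height pass the test. Otherwise no tree passes it.
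\item For each $\ell\geq1$, there is a test of size $O(\ell)$ that is passed by a tree of height at least $2^{2^\ell}$, and for which every sufficiently long word has a nonempty accepted prefix.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:lower}
Let $\sL$ be any of the six systems, with $n\geq3$ agents.
\begin{enumerate}
\item The existence of a uniform interpolant and the existence of a result of forgetting are both \TwoExp-complete. Hardness holds for formulas of depth two and $F=\{p\}$.
\item For each $\ell\geq1$, some formula of depth two and size $O(\ell)$ has a result of forgetting $\{p\}$, while each of its uniform interpolants for $\{p\}$ has depth at least $2^{2^\ell}$.
\end{enumerate}
\end{thm}
\begin{proof}
Membership in item 1 is Theorem~\ref{thm:upper}. For hardness, take $\mathcal N$ from Lemma~\ref{lem:tests}(1) and apply Lemma~\ref{lem:height}. If $x$ is in the language, $\phi_{\mathcal N}$ has no uniform interpolant. Otherwise it has a result of forgetting. Since \TwoExp\ is closed under complement, both problems are hard.

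For item 2, take $\mathcal N$ from Lemma~\ref{lem:tests}(2). Only paths of bounded length are needed to witness faultiness. So faultiness is expressed by a $p$-free formula over the atoms of $\phi_{\mathcal N}$. This formula is a result of forgetting by Lemma~\ref{lem:sim}. The depth bound is Lemma~\ref{lem:height}.
\end{proof}

In particular, for $n\geq3$ no function of the modal depth alone bounds the depth of uniform interpolants, even among the formulas that have one.

\section{The Least Extension with Uniform Interpolation}\label{sec:least}

Let $n$ be arbitrary. The $\mu$-calculus extends $\LD$ by variables and greatest fixpoints $\nu X.\chi$, where $X$ occurs only positively in $\chi$. Least fixpoints are defined by duality. Fixpoints are the usual way to restore uniform interpolation \cite{DH,French}. We determine exactly which ones are needed here.

\begin{defn}[Agent-Local Fixpoints]
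A $\mu$-calculus formula is \emph{$i$-local} if $i\in B$ for each modality $\D_B$ in it. The language $\Lloc$ is the least set that contains the atoms and is closed under the following rule. If $\chi(q_1,\dots,q_r)$ is an $i$-local sentence for some agent $i$, and $\psi_1,\dots,\psi_r\in\Lloc$, then $\chi(\psi_1,\dots,\psi_r)\in\Lloc$. The \emph{level} of a formula is the least nesting depth of this rule needed to obtain it.
\end{defn}

The language $\Lloc$ contains $\LD$ and is closed under its operators. It also contains $\nu X.\Diamond X$, with $\Diamond$ from Subsection~\ref{sub:examples}. The rule does not allow the recursion $\nu X.(q\land\K_1X\land\K_2X)$ of common knowledge. In a transitive model, the evaluation of an $i$-local formula at $w$ stays within $\{w\}\cup R_i(w)$. Hence a formula of level $d$ keeps its truth value at $w$ in every induced submodel containing the worlds reachable from $w$ in at most $d$ steps.

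\subsection{Agent-local fixpoints are necessary}

By an \emph{extension} of $\LD$, we mean a language interpreted on pointed $\sL$-models that contains $\top$ and the atoms and is closed under $\neg$, $\land$ and all $\D_B$. Each formula has a finite set of atoms, and its truth does not depend on the values of other atoms. The operators do not introduce atoms. Uniform interpolation for an extension refers to interpolants and consequences in that extension. Obtaining fixpoints from interpolants is a known idea; compare \cite{DH,GtC}.

\begin{lem}\label{lem:necessary}
If an extension $\mathcal L$ of $\LD$ has uniform interpolation, then every formula of $\Lloc$ is equivalent to a formula of $\mathcal L$.
\end{lem}
\begin{proof}
Let $\chi(\vec q\,)$ be $i$-local, with free variables treated as atoms. We show by induction on $\chi$ that, for all $\vec\psi$ in $\mathcal L$, the property $\chi(\vec\psi)$ is expressible in $\mathcal L$ over the atoms of $\vec\psi$. Only the case $\chi=\nu X.\chi_1(X,\vec q\,)$ needs an argument.

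For $\xi\in\mathcal L$, let $f(\xi)\in\mathcal L$ express $\chi_1(\xi,\vec\psi)$, as given by the induction hypothesis. Take a fresh atom $p$, put
\[\alpha=p\land(p\to f(p))\land\K_i(p\to f(p)),\]
and let $\iota$ be a uniform interpolant of $\alpha$ for $\{p\}$. If $\chi(\vec\psi)$ holds at $w$, then interpreting $p$ by its truth set makes $\alpha$ true at $w$. So $\chi(\vec\psi)\vDash\iota$.

Now suppose $\alpha$ holds at $w$. Then $f(p)$ holds at $w$. By transitivity, every $p$-world in $\{w\}\cup R_i(w)$ satisfies $\alpha$, and hence $\iota$. Since $\chi_1$ is $i$-local and positive in $X$, the formula $f(\iota)$ holds at $w$. Thus $f(\iota)$ is a $p$-free consequence of $\alpha$, and so $\iota\vDash f(\iota)$. The truth set of $\iota$ is therefore a post-fixed point in every $\sL$-model, which gives $\iota\vDash\chi(\vec\psi)$.
\end{proof}

\subsection{Agent-local fixpoints are sufficient}

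A \emph{transition system} has a distinguished state, a valuation, and an arbitrary relation $R_B$ for each group. Pointed models are transition systems, and their collective $F$-bisimulations are their ordinary $F$-bisimulations as transition systems. We use two classical results.

\begin{fact}\label{fact:mu}
\leavevmode
\begin{enumerate}
\item (Janin and Walukiewicz \cite{JW}.) A monadic second-order sentence that is bisimulation invariant on trees is equivalent on trees to a $\mu$-calculus sentence in the same vocabulary.
\item (D'Agostino and Hollenberg \cite{DH}.) For each $\mu$-calculus sentence $\chi_0$, there is a sentence $\chi$ over the atoms of $\chi_0$ outside $F$ that holds in exactly the transition systems that are $F$-bisimilar to a model of $\chi_0$.
\end{enumerate}
\end{fact}

\begin{lem}\label{lem:sufficient}
Every $\phi\in\Lloc$ has, for every $F$, a result of forgetting $F$ in $\Lloc$.
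\end{lem}
\begin{proof}
\textbf{Step 1: a result in the full $\mu$-calculus.} The unravelling of a transition system $X$ is a group tree $T$. Write $\sL(X)$ for $M_T$, pointed at the root. If $X$ and $X'$ are $F$-bisimilar, then so are $\sL(X)$ and $\sL(X')$. To see this, link two paths if they have the same labels and are pointwise $F$-bisimilar. The images of linked paths under $\tp_B$ are linked, and any descent from one of them can be copied from the other. Moreover, for a pointed $\sL$-model $M$, the map sending a path to its last world is a bisimulation between $\sL(M)$ and $M$, by Lemma~\ref{lem:tree}(2).

The relations \eqref{eq:tree}, and hence the truth of $\phi$ at the root of $M_T$, are monadic second-order definable in $T$. So Fact~\ref{fact:mu}(1) gives a sentence $\chi_0$ with $X\vDash\chi_0$ iff $\sL(X)\vDash\phi$. Take $\chi$ from Fact~\ref{fact:mu}(2). We claim that it defines $\exists F\phi$ on pointed $\sL$-models $M$. If $X\vDash\chi_0$ and $X$ is $F$-bisimilar to $M$, then $\sL(X)$ satisfies $\phi$ and is $F$-bisimilar to $M$. It is an $\sL$-model, since it inherits seriality from $M$. Conversely, every $\sL$-model of $\phi$ satisfies $\chi_0$.

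\textbf{Step 2: truncation.} Let $d\geq1$ be at least the level of $\phi$. Let $\fP$ be the partial deterministic automaton whose states are the pairs $(j,C)$ with $1\leq j\leq d$, and whose initial state is $(1,\Ag)$. On reading a group $B$, it moves from $(j,C)$ to
\[(j,C\cap B)\ \text{ if }C\cap B\neq\varnothing,\qquad (j+1,B)\ \text{ if }C\cap B=\varnothing\text{ and }j<d.\]
Otherwise it has no move. It can read a sequence of groups iff the sequence splits into at most $d$ blocks, each with a common agent, because greedy splitting is optimal. Its only cycles are loops, and a loop at $(j,C)$ reads a superset of $C$.

Let $X\times\fP$ be the synchronous product, with the valuation of $X$. Then $\sL(X\times\fP)$ is the submodel of $\sL(X)$ induced by the paths that $\fP$ can read. By \eqref{eq:tree}, a modal step in $\sL(X)$ shortens a path and then appends at most one block. So this submodel contains all worlds within $d$ steps of the root. Therefore
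\begin{equation}\label{eq:trunc}
X\vDash\chi_0\iff X\times\fP\vDash\chi_0.
\end{equation}

We claim that also $M\vDash\chi$ iff $M\times\fP\vDash\chi$. The forward direction follows from \eqref{eq:trunc}, since products with $\fP$ preserve $F$-bisimilarity. For the converse, let $Y\vDash\chi_0$, and let $\rho$ be an $F$-bisimulation between $Y$ and $M\times\fP$. Form $X$ from a copy of $M$ and the triples $(y,w,\pi)$ with $y\mathrel\rho(w,\pi)$. A triple has the valuation of $y$, and the triple of initial states is distinguished. If $\fP$ moves from $\pi$ to $\pi'$ on $B$, the $B$-successors of $(y,w,\pi)$ are the triples $(y',w',\pi')$ of $X$ with $y'\in R_B(y)$ and $w'\in R_B(w)$. If it has no move, they are the worlds of $R_B(w)$ in the copy of $M$; in this case $y$ has no $B$-successor. Then $X$ is $F$-bisimilar to $M$, and $X\times\fP$ is bisimilar to $Y$. By \eqref{eq:trunc}, $X\vDash\chi_0$, so $M\vDash\chi$.

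\textbf{Step 3: translation.} For each state $\pi=(j,C)$ and each $\mu$-calculus sentence $\xi$, we construct $\xi^\pi\in\Lloc$, without new atoms, such that
\[M,w\vDash\xi^\pi\iff M\times\fP,(w,\pi)\vDash\xi.\]
As $\fP$ has no cycles except loops, we may assume this done, for all sentences, at all other states reachable from $\pi$. Put $\xi$ in negation normal form with distinct bound variables. For a subformula $\psi$, let $\psi^*$ be the sentence obtained by repeatedly replacing free variables by the fixpoint formulas that bind them. Consider each outermost subformula $\D_B\psi$ or $\hD_B\psi$ of $\xi$ with $C\not\subseteq B$. If $\fP$ moves from $\pi$ to $\pi'$ on $B$, replace it by $\D_B(\psi^*)^{\pi'}$ or $\hD_B(\psi^*)^{\pi'}$. If there is no move, replace it by $\top$ or $\bot$, respectively. Let $\xi^\pi$ be the result.

In the evaluation game for $\xi$, a play leaves $M\times\{\pi\}$ only through these subformulas. The winner from the position it then reaches is given by the truth value of $\psi^*$. So $\xi^\pi$ is correct. All modalities outside the replaced subformulas contain $C$. Hence $\xi^\pi$ is a substitution instance of an $i$-local sentence, for any $i\in C$, and belongs to $\Lloc$.

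By Steps 1 and 2, $\chi^{(1,\Ag)}$ is a result of forgetting $F$ in $\phi$.
\end{proof}

\begin{thm}\label{thm:least}
Let $\sL$ be any of the six systems, with any number of agents. Over $\sL$-models, $\Lloc$ is closed under forgetting and has uniform interpolation. Every extension of $\LD$ with uniform interpolation is at least as expressive as $\Lloc$.
\end{thm}
\begin{proof}
The $F$-free formulas of $\Lloc$ are invariant under collective $F$-bisimulations. So the results of forgetting from Lemma~\ref{lem:sufficient} are uniform interpolants in $\Lloc$. Minimality is Lemma~\ref{lem:necessary}.
\end{proof}

The theorem also explains why two agents behave differently, and recovers that case of \cite{WF}.

\begin{cor}\label{cor:two}
If $\sL$ is Euclidean and $n\leq2$, then $\Lloc$ and $\LD$ are equally expressive. Hence $\LD$ is closed under forgetting and has uniform interpolation.
\end{cor}
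\begin{proof}
An $i$-local sentence uses only $\K_i$ and $\D_{\Ag}$. Restrict valuations to its atoms, and put
\[a(w)=\bigl(V(w),\{V(v)\mid v\in R_{\Ag}(w)\}\bigr),\qquad b(w)=\bigl(a(w),\{a(v)\mid v\in R_i(w)\}\bigr).\]
In an $\sL$-model, $v\in R_B(w)$ implies $R_B(v)=R_B(w)$. So equality of $b$-values is a bisimulation for $R_i$ and $R_{\Ag}$ between any two $\sL$-models. There are finitely many $b$-values, and each is defined by a formula of depth two. Thus every $i$-local sentence is equivalent to an $\LD$-formula over the same atoms. The claim follows by induction on the level.
\end{proof}

\section{Conclusion}\label{sec:concl}

With three or more agents, the transitive logics of distributed knowledge lose uniform interpolation. Yet one can decide which formulas have a uniform interpolant and compute it when it exists. The cost is doubly exponential, in time and in modal depth, and this is unavoidable. The interpolants that are missing are supplied by agent-local fixpoints, and every extension with uniform interpolation must express these. Table~\ref{tab:summary} collects the results.

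\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l|ccc@{}}
\hline
 & Euclidean, $n\leq2$ & non-Euclidean, $n\leq2$ & all six, $n\geq3$\\
\hline
Uniform interpolant exists & always & in \TwoExp & \TwoExp-complete\\
Result of forgetting exists & always & in \TwoExp & \TwoExp-complete\\
Least extension & $\LD$ & $\Lloc$ & $\Lloc$\\
\hline
\end{tabular}
\caption{Summary. For fixed $n\geq3$, the worst-case depth of uniform interpolants is $2^{2^{\Theta(|\phi|)}}$.}
\label{tab:summary}
\end{table}

Our lower bounds do not cover the non-Euclidean systems with at most two agents. Our decision procedure does not cover common knowledge, because Proposition~\ref{prop:crit} relies on compactness. Deciding the existence of uniform interpolants when both distributed and common knowledge are present is a natural next problem.

\appendix
\section{The deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pump}]
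Let $m$ be the number of vertices of the dependency graph at each node. Every cycle has weight 0, since otherwise repeating it gives an infinite walk of infinite weight. So it suffices to bound the weight of a finite simple path $\Pi$.

Let $T_x$ be the subtree at $x$. Let $\Pi_x$ be the set of edges of $\Pi$ with both ends in $T_x$, and let $c(x)$ be its weight. At most $2m$ edges of $\Pi$ touch the node $x$, so
\[c(x)\leq2m+N\cdot\max\{c(y)\mid y\text{ is a child of }x\},\]
where the maximum is 0 at a leaf. Starting at the root, always move to a child that maximizes $c$. Along this branch $c$ is non-increasing, and it eventually drops to at most $2m$. By the inequality, the number of distinct values it takes tends to infinity with the weight of $\Pi$.

The \emph{profile} of $x$ consists of the isomorphism type of the labelled tree $T_x$, and the in-degree and out-degree in $\Pi_x$ of each vertex at $x$. By regularity, the number of profiles is bounded independently of $\Pi$. So if $\Pi$ is heavy enough, the branch contains four nodes with the same profile and distinct values of $c$. For two consecutive ones $x<y$, let their \emph{region} be the set of proper descendants of $x$ that are not proper descendants of $y$. The three regions are disjoint. Choose $x<y$ whose region $W$ contains neither end of $\Pi$. Every vertex at a node of $W$ then has equal in-degree and out-degree in $\Pi$.

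Let $h\colon T_x\to T_y$ be the isomorphism. Put
\[\Lambda=\Pi_x\setminus\Pi_y,\qquad U=\bigcup_{j\geq0}h^j(\Lambda).\]
The sets $h^j(\Lambda)$ are finite, pairwise disjoint sets of edges of the dependency graph. Each has weight $c(x)-c(y)>0$, so $U$ has infinite weight.

A vertex at a node of $W\setminus\{y\}$ has the same edges in $U$ as in $\Pi$. At $y$, the edges of $\Pi_y$ are replaced by those of $h(\Lambda)$. This preserves the degrees, because $x$ and $y$ have the same profile. The same holds in every translate $h^j(W)$, and these translates partition $T_x\setminus\{x\}$. Thus all in-degrees and out-degrees in $U$ are at most one, and they can differ only at vertices at $x$.

Consequently, $U$ is a vertex-disjoint union of cycles, finitely many finite paths, and infinite paths. An infinite path meets infinitely many of the sets $h^j(\Lambda)$, so it visits the node $h^j(x)$ for all large $j$. Hence there are at most $m$ infinite paths. The cycles have weight 0, so one of these paths has infinite weight. It contains a forward or backward infinite walk of infinite weight. This contradicts double well-foundedness.
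\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Let $\mathfrak A$ be the automaton of Lemma~\ref{lem:aut}. By taking a product with the alphabet, we may assume that each state determines the label it reads. The states at a node and at its child then determine the edges of the step graph between them.

Two players, Builder and Pathfinder, play on positions $(a,S)$, where $a$ is a state of $\mathfrak A$ and $S\subseteq Q$. Builder first chooses an initial state, and $S$ is $\{t_*\}$ for the type $t_*$ in its label. If $S$ contains a target according to the label of $a$, Pathfinder wins at once. Otherwise a round is played.
\begin{itemize}
\item Builder chooses a transition $(a_1,\dots,a_N)$ from $a$.
\item Pathfinder chooses a direction $j$, a set $S'\subseteq Q$ and a map $f\colon S'\to S$. For each $q\in S'$, the step graph must have an edge from $f(q)$ to $q$ in direction $j$. The new position is $(a_j,S')$.
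\end{itemize}
Builder loses if she cannot move. Pathfinder can always choose $S'=\varnothing$. A \emph{thread} of a play is a sequence $q_0,q_1,\dots$ of members of the successive sets $S$, each of which after the first is sent to its predecessor by the map chosen in that round. It describes a path from the source in the step graph. Builder wins an infinite play if its sequence of states satisfies the parity condition, or if some thread has infinite weight.

\textbf{Solving the game.} Builder's winning condition is recognized by a nondeterministic B\"uchi word automaton with $E^{O(1)}$ states. By \cite{Piterman}, it has an equivalent deterministic parity automaton with $2^{E^{O(1)}}$ states and $E^{O(1)}$ priorities. The product is a parity game with $J\leq2^{E^{O(1)}}$ positions and $E^{O(1)}$ priorities. Parity games are positionally determined, and can be solved in time exponential only in the number of priorities \cite{Thomas,Zielonka}. So we can find the winner in time $2^{E^{O(1)}}$. Put $K=J\cdot|Q|$. The lemma follows from the next two claims.

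\textbf{If $\life$ is bounded, Pathfinder wins.} Let $K'$ be any bound. Consider the auxiliary game in which Pathfinder chooses only directions. He wins it if Builder cannot move, if the branch meets a target at distance at most $K'$ from the source, or if the parity condition fails. This game is $\omega$-regular and hence determined. A winning strategy for Builder would unfold to an accepted tree with $\life>K'$. So Pathfinder has a winning strategy.

In the main game, he uses it to choose directions. As $S'$ he takes the vertices at the new node whose distance from the source is at most $K'$. As $f$ he takes predecessors on paths of least weight. Every finite thread then has weight equal to the distance of its last vertex, which is at most $K'$. Every target on the branch at distance at most $K'$ lies in the current set $S$. So he wins.

\textbf{If Pathfinder wins, $\life$ is bounded by $K$.} Fix a positional winning strategy in the product game, and let $T$ be accepted by $\mathfrak A$. Let Builder follow an accepting run on $T$. She can always move, and she would win an infinite play. So the play ends at a target in $S$, and a thread leads from the source to this target.

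Suppose its weight exceeds $K$. Among the rounds in which the thread takes an edge of weight 1, two then start with the same product position and the same member of $Q$. Builder can repeat forever her moves from the first of these rounds up to the second, and Pathfinder's positional strategy repeats his. The resulting play has a thread of infinite weight, a contradiction. Hence $\life(T)\leq K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
For item 1, recall that \TwoExp\ equals alternating exponential space \cite{CKS}. Fix an alternating machine for the language that uses $2^\ell$ tape cells with marked ends, where $\ell$ is polynomial in $|x|$. We may assume that all its computations halt, and that each non-halting configuration has a left and a right successor. Write a configuration as a word of length $2^\ell$, with the state attached to the scanned cell.

A \emph{transcript} is a word
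\[c_0\,e_0\,d_0\;c_1\,e_1\,d_1\cdots c_r\;z\]
of the following form. The configuration $c_0$ is initial and $c_r$ is halting. The letter $e_j$ is $\mathsf{fork}$ if $c_j$ is universal, and a new letter $\mathsf{pick}$ if it is existential. The letter $d_j$ is $\mathsf{left}$ or $\mathsf{right}$, and $c_{j+1}$ is the corresponding successor of $c_j$. The word $z$ belongs to $\mathsf{pad}^*\,\mathsf{stop}$ if $c_r$ accepts, and is empty otherwise. A word is \emph{legal} if it is a prefix of a transcript.

Consider finite trees in which all paths from the root are legal, all leaves are labelled $\mathsf{stop}$, and each $\mathsf{fork}$ has both children. Such a tree exists iff the machine accepts $x$. In that case, padding gives such trees of unbounded height. So it suffices to build an automaton such that a word has an accepted prefix iff it is illegal.

The automaton keeps its position within the current configuration in an $\ell$-bit counter. It also records which part of the format it is reading, whether the current configuration is the first, and the machine state seen in it. This detects the first wrong letter if that letter lies in $c_0$ or outside the configurations. To detect a wrong letter in $c_{j+1}$, the automaton guesses a column while reading $c_j$. It stores the number of the column, the symbols of $c_j$ in it and next to it, and then $d_j$. These determine the correct symbol of $c_{j+1}$ in that column, and the automaton accepts if it reads a different one. Failed guesses and unused codes lead to a rejecting sink.

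The states take $O(\ell)$ bits, and we code the initial state as $1^m$. Transitions involve only copying, comparing and incrementing $\ell$-bit numbers, and looking up $x$. For a fixed machine, they are described by formulas of size $O(\ell\cdot(|x|+1))$.

For item 2, apply the construction, with empty input, to a fixed deterministic machine that counts through all $2^{2^\ell}$ binary contents of its tape and then accepts. Treat its configurations as existential with two equal successors, and allow no padding. The test has size $O(\ell)$. A single transcript forms a passing tree of height at least $2^{2^\ell}$. Only finitely many words are legal, so every sufficiently long word has a nonempty accepted prefix.
\end{proof}

\end{document}
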